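# Sharp Approximation of the Holevo Bound by Finitely Many Quantum Fisher Information Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional models, the feasible region of the Holevo bound is cut out by the Cramér–Rao constraints of a continuum of quantum Fisher information (QFI) matrices, those of the $\beta$-logarithmic derivatives with $0\le\beta<1$. We find the exact worst-case loss when only a subset of these constraints is kept. It is the factor $\sec^2(\Delta/2)$, where $\Delta$ is the largest gap that the retained angles $\arccos(\pm\beta)$ leave in $(0,\pi)$. The result holds on separable Hilbert spaces, for finitely many locally estimable quantities and arbitrarily many nuisance parameters, provided that each parameter has finite symmetric logarithmic derivative (SLD) QFI. The case $\Delta=0$ extends the exact characterization to this setting. The single matrix at $\beta=1/2$ gives the Holevo bound within a factor $4/3$, compared with $2$ for the SLD, and $4/3$ is also the largest possible ratio of the Holevo bound to the maximum logarithmic derivative bound. If their inverses may be combined linearly, $k$ fixed QFI matrices determine the whole region with relative error $O(e^{-\pi\sqrt{2k}})$, uniformly over these models. This rate is optimal up to a constant among fixed values of $\beta$, and up to a factor $O(\sqrt k)$ among fixed monotone metrics.

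---

The precision with which one parameter of a quantum state can be estimated is governed by one number, the symmetric logarithmic derivative quantum Fisher information (SLD QFI) [1]. With several parameters, the best measurements for different parameters need not be compatible. The relevant limit is then the Holevo bound [2,3], which collective measurements attain asymptotically under regularity conditions [4]. Since this bound is defined by an optimization over operators, it is natural to ask how much of it can be read off from QFI matrices.

Two kinds of answer are known. The first is approximate: the Holevo bound lies between the SLD bound and twice the SLD bound [5,6]. The second is exact and uses Yamagata's $\beta$-logarithmic derivatives ($\beta$-LDs) [7], which run from the SLD to the right logarithmic derivative (RLD). After a result of Niu and Yu for qubits [8], Yamaguchi and Tajima [9] proved that the feasible region of the Holevo bound is the intersection of all the $\beta$-LD Cramér–Rao regions, for every locally identifiable finite-dimensional model. Niu *et al.* [10] obtained this characterization independently, and report an earlier derivation in Niu's thesis. Yamagata [11] showed that, for $m$ parameters and one given weight, $\lceil m/2\rceil$ of the constraints suffice. In particular, one suitably chosen $\beta$ suffices for two parameters [11,12]. Those values of $\beta$, however, depend on the model and the weight, and are found by solving the dual of the Holevo problem. These results do not say how accurate a subfamily chosen in advance can be.

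In this Letter, we answer this question for every subfamily, with the optimal constant. The theorem of Ref. [9] and the factor of two of Refs. [5,6] become two special cases of one formula, which also covers infinite-dimensional and semiparametric models with finite SLD QFI. We then determine, up to a constant factor, the best accuracy that any procedure can extract from $k$ fixed members of the family.

The proof has two parts. We first extend the exact characterization to the general setting. For this we use the pairing of estimation directions from the finite-dimensional duality arguments of Refs. [10,11]. We then show that the inverse QFI, as a function of $\beta$, corresponds to an analytic function with positive real part. The sharp constant follows from Jensen's inequality. The root-exponential rate follows by adapting ideas of Newman [13], Ganelius [14], and Fisher and Micchelli [15] from approximation theory.

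***Local models.***— Let $\rho=\sum_p\mu_p|p\rangle\langle p|$ be a state on a separable Hilbert space. A local model at $\rho$ consists of traceless Hermitian trace-class operators $\partial_a\rho$ and vectors $\partial_a\psi\in\mathbb R^m$. The index $a$ runs over an arbitrary set of parameter directions, and $\psi=(\psi_1,\dots,\psi_m)$ lists the quantities to be estimated. The usual parametric problem has $m$ directions and $\partial_a\psi_i=\delta_{ai}$. We call it an $m$-parameter model.

To allow unbounded observables, we use Holevo's Hilbert space $\mathcal L$ of square-summable operators [2]. Its elements are the arrays $x=(x_{pq})$, indexed by pairs with $\mu_p+\mu_q>0$, that have finite norm for the inner product below. We also define a self-adjoint contraction $A$ on $\mathcal L$, which is a multiple of Holevo's commutation operator:

$$
\langle x,y\rangle:=\sum_{p,q}\frac{\mu_p+\mu_q}{2}\,\overline{x_{pq}}\,y_{pq},\qquad
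(Ax)_{pq}:=\frac{\mu_p-\mu_q}{\mu_p+\mu_q}\,x_{pq}. \tag{1}
$$

For $|\beta|\le1$, put $\langle x,y\rangle_\beta:=\langle x,(1+\beta A)y\rangle$. This form is positive semidefinite, and it is an equivalent inner product when $|\beta|<1$. With $(x^\dagger)_{pq}:=\overline{x_{qp}}$, we have

$$
\langle x^\dagger,y^\dagger\rangle_\beta=\overline{\langle x,y\rangle_{-\beta}}. \tag{2}
$$

We call the model *regular* if the following two conditions hold.

(A1) Every direction has finite SLD QFI. That is, $\langle p|\partial_a\rho|q\rangle=0$ when $\mu_p=\mu_q=0$, and the SLD $(L_a)_{pq}:=2\langle p|\partial_a\rho|q\rangle/(\mu_p+\mu_q)$ belongs to $\mathcal L$.

(A2) $\psi$ is locally estimable. That is, the set $\mathcal X$ of tuples $X=(X_1,\dots,X_m)$ with $X_i=X_i^\dagger\in\mathcal L$ and $\langle L_a,X_i\rangle=\partial_a\psi_i$ for all $a,i$ is nonempty.

Every model treated in Ref. [9] is regular. No condition is placed on the rank of $\rho$.

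***Holevo bound.***— For $X\in\mathcal X$, let $Z(X)_{ij}:=\langle X_i,X_j\rangle_{-1}$. For bounded observables, $Z(X)_{ij}=\operatorname{Tr}(\rho X_iX_j)$ and $\langle L_a,X_i\rangle=\operatorname{Tr}(X_i\,\partial_a\rho)$. Write $\mathbb S^m$ for the real symmetric $m\times m$ matrices. The feasible region and the Holevo bound for a real weight $G\ge0$ are

$$
\mathcal V:=\{V\in\mathbb S^m:\ V\ge Z(X)\text{ for some }X\in\mathcal X\},\qquad
C^{\mathrm H}(G):=\inf_{V\in\mathcal V}\operatorname{Tr}(GV). \tag{3}
$$

The customary requirement that each $X_i$ have zero mean does not change $\mathcal V$. Subtracting the means preserves the constraints and can only decrease $Z(X)$.

***The $\beta$-LD QFI matrices.***— For $v\in\mathbb C^m$, let

$$
\mathcal X_v:=\Big\{x\in\mathcal L:\ \langle L_a,x\rangle=\sum_iv_i\,\partial_a\psi_i\text{ for all }a\Big\}.
$$

This closed affine subspace contains $Xv:=\sum_iv_iX_i$ for every $X\in\mathcal X$. For $|\beta|<1$, define

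$$
g_v(\beta):=v^\dagger B^\beta v:=\min_{x\in\mathcal X_v}\langle x,x\rangle_\beta . \tag{4}
$$

By the projection theorem, the minimizer is unique and linear in $v$. Hence Eq. (4) defines an $m\times m$ matrix $B^\beta\ge0$. Equation (2) gives $g_{\bar v}(\beta)=g_v(-\beta)$, that is, $B^{-\beta}=(B^\beta)^\top$. For real symmetric $V$, the constraints $V\ge B^\beta$ and $V\ge B^{-\beta}$ are therefore equivalent.

The $\beta$-LD QFI matrix [7] is $\mathcal F^\beta_{aa'}:=\langle L_a,(1+\beta A)^{-1}L_{a'}\rangle$. Suppose that there are finitely many directions and that the model is locally identifiable, meaning $\mathcal F^0>0$. The minimizer in Eq. (4) then lies in the span of the vectors $(1+\beta A)^{-1}L_a$. Solving the constraints gives $B^\beta=D(\mathcal F^\beta)^{-1}D^\top$, where $D_{ia}:=\partial_a\psi_i$. In the setting of Ref. [9], this is simply $B^\beta=(\mathcal F^\beta)^{-1}$. The variational definition (4) is used in Ref. [6] for $\beta=0$ and in Ref. [11] in finite dimensions.

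For a nonempty set $S\subset[0,1)$, write $\pm S:=S\cup(-S)$ and

$$
\mathcal V^S:=\bigcap_{\beta\in S}\{V\in\mathbb S^m:V\ge B^\beta\},\qquad
C^S(G):=\inf_{V\in\mathcal V^S}\operatorname{Tr}(GV). \tag{5}
$$

We abbreviate $C^{\{\beta\}}$ to $C^{(\beta)}$. The maximum logarithmic derivative (MLD) bound [7] is $C^{\mathrm{MLD}}(G):=\sup_{0\le\beta<1}C^{(\beta)}(G)$.

Our optimality statements also cover Petz's monotone metrics [16]. Let $f:(0,\infty)\to(0,\infty)$ be operator monotone with $f(1)=1$, not necessarily symmetric. For a faithful finite-dimensional model, its QFI matrix is

$$
\mathcal F^f_{aa'}:=\sum_{p,q}\frac{\overline{\langle p|\partial_a\rho|q\rangle}\,\langle p|\partial_{a'}\rho|q\rangle}{\mu_q\,f(\mu_p/\mu_q)}. \tag{6}
$$

The function $f_\beta(x):=\frac{1+\beta}2x+\frac{1-\beta}2$ gives $\mathcal F^\beta$, and $\beta=1$ gives the RLD.

***Main results.***— Let $\Delta(S)$ be the greatest length of an open subinterval of $(0,\pi)$ that contains no angle $\arccos\beta$ with $\beta\in\pm S$. If there is no such interval, set $\Delta(S):=0$.

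**Theorem 1.** *For every regular model and every nonempty $S\subset[0,1)$,*

$$
\sec^2\!\Big(\frac{\Delta(S)}2\Big)\,\mathcal V^S\ \subset\ \mathcal V\ \subset\ \mathcal V^S. \tag{7}
$$

*Hence, for every weight $G\ge0$,*

$$
C^S(G)\le C^{\mathrm H}(G)\le\sec^2\!\Big(\frac{\Delta(S)}2\Big)\,C^S(G). \tag{8}
$$

*For each $S$ the factor is the smallest possible, even among locally identifiable two-parameter models on $\mathbb C^4$ with $G=I_2$.*

Equal spacing of the angles gives the best choice of $k$ constraints.

**Corollary 1.** *(a) For $S=\{\cos\frac{j\pi}{2k+1}:1\le j\le k\}$, the factor in Theorem 1 is $\sec^2\frac{\pi}{4k+2}$. No $k$ fixed monotone metrics achieve a smaller factor through their joint constraints $V\ge(\mathcal F^f)^{-1}$, even among faithful, locally identifiable two-parameter models on $\mathbb C^4$.*

*(b) For every regular model and every weight $G\ge0$,*

$$
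C^{(1/2)}(G)\le C^{\mathrm{MLD}}(G)\le C^{\mathrm H}(G)\le\tfrac43\,C^{(1/2)}(G). \tag{9}
$$

*There are a three-parameter qutrit model and a weight $G>0$ with $C^{\mathrm H}(G)=\frac43C^{\mathrm{MLD}}(G)$.*

The error in part (a) is of order $k^{-2}$. It can be made much smaller by combining the matrices $B^\beta$ before imposing them as constraints.

**Theorem 2.** *Let $k\ge1$ and $\varepsilon_k:=e^{-\pi\sqrt{2k}}$. The following statements hold with $c_1=2\times10^5$ and $c_2=1/320$.*

*(i) Put $\beta_j:=\tanh\big[\frac{\pi}{\sqrt2}(\sqrt k-\sqrt j)\big]$ for $1\le j\le k$. For each $b\in[0,\beta_1]$ there is an explicit real linear combination $\tilde B^b$ of $B^{\beta_1},\dots,B^{\beta_k}$ and their transposes, with coefficients depending only on $k$ and $b$, such that every regular model satisfies*

$$
(1+c_1\varepsilon_k)\,\tilde{\mathcal V}\subset\mathcal V\subset\tilde{\mathcal V},\qquad
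\tilde{\mathcal V}:=\bigcap_{0\le b\le\beta_1}\{V\in\mathbb S^m:V\ge\tilde B^b\}. \tag{10}
$$

*(ii) For any $k$ values of $\beta$ in $[0,1)$, there are two faithful, locally identifiable, finite-dimensional two-parameter models whose QFI matrices agree at all $k$ values, while their bounds $C^{\mathrm H}(I_2)$ differ by a factor of at least $1+c_2\varepsilon_k$.*

*(iii) Statement (ii) holds for any $k$ monotone metrics, with the factor $1+c_2\varepsilon_k/\sqrt k$.*

Theorem 1 and Corollary 1 are proved after the example below, and Theorem 2 in the Supplemental Material. We add three comments.

First, $S=[0,1)$ has $\Delta=0$. Equation (7) then gives the theorem of Ref. [9], now for infinite dimensions and arbitrarily many nuisance parameters. By sharpness, $\mathcal V=\mathcal V^S$ holds for all regular models exactly when $S$ is dense in $[0,1)$. The choice $S=\{0\}$ has $\Delta=\pi/2$ and gives the factor of two [5,6].

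Second, the guarantees do not depend on the dimension, the spectrum of $\rho$, the number of parameters or the weight. Two constraints give the Holevo bound within $11\%$, and eight give it within $1\%$. In contrast, the proof of Corollary 1 shows that the SLD and RLD constraints together still lose a factor of two in the worst case.

Third, by Theorem 2, the number of fixed monotone metrics needed to determine the Holevo bound of faithful, locally identifiable finite-dimensional models with relative error $\epsilon$ is $(1+o(1))\ln^2(1/\epsilon)/(2\pi^2)$. The constants $c_1,c_2$ are not optimized, and for small $k$ Corollary 1 gives the better guarantee. We do not know whether the factor $\sqrt k$ in (iii) is necessary. All statements concern the variational problem (3), and we make no claim about attainability by measurements in infinite dimensions.

***An extremal separation between the MLD and Holevo bounds.***— We use the qutrit model of Ref. [9], taken at its pure-state endpoint and with a different weight. Let $\rho=|0\rangle\langle0|$ and $\partial_j\rho=-\mathrm i[H_j,\rho]$, where

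$$
H_1=|0\rangle\langle1|+|1\rangle\langle0|,\quad
H_2=-\mathrm i|0\rangle\langle1|+\mathrm i|1\rangle\langle0|,\quad
H_3=|0\rangle\langle2|+|2\rangle\langle0|.
$$

Inverting $\mathcal F^\beta$ gives

$$
B^\beta=\frac14\begin{pmatrix}1&-\mathrm i\beta&0\\ \mathrm i\beta&1&0\\0&0&1-\beta^2\end{pmatrix}. \tag{11}
$$

Take $G=4\operatorname{diag}(1,1,2)$, and let $\beta_-=\inf S$ and $\beta_+=\sup S$. Testing $V\in\mathcal V^S$ on $(1,\mathrm i,0)^\top$ and $(0,0,1)^\top$ gives $4(V_{11}+V_{22})\ge2(1+\beta_+)$ and $4V_{33}\ge1-\beta_-^2$. The matrix $\frac14\operatorname{diag}(1+\beta_+,1+\beta_+,1-\beta_-^2)$ lies in $\mathcal V^S$ and saturates both inequalities. Therefore

$$
C^S(G)=4+2\beta_+-2\beta_-^2. \tag{12}
$$

For a single $\beta$, this is largest at $\beta=1/2$, so $C^{\mathrm{MLD}}(G)=9/2$. For $S=[0,1)$, Theorem 1 gives $C^{\mathrm H}(G)=6$. The ratio is $4/3$. Thus the two bounds, which coincide for two parameters [11,12], reach their greatest possible ratio already for three.

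***Proof of Theorem 1.***— We begin with the full family.

**Lemma 1.** *Every regular model satisfies $\mathcal V=\mathcal V^{[0,1)}$.*

*Proof.* For $X\in\mathcal X$ we have $v^\dagger Z(X)v=\langle Xv,Xv\rangle_{-1}$ and $X\bar v=(Xv)^\dagger$. Equation (2) then gives

$$
\frac{1-\beta}2\,v^\dagger Z(X)v+\frac{1+\beta}2\,\bar v^\dagger Z(X)\bar v=\langle Xv,Xv\rangle_\beta. \tag{13}
$$

For $V\in\mathbb S^m$ we have $\bar v^\dagger V\bar v=v^\dagger Vv$. If $V\ge Z(X)$, Eq. (13) therefore yields $v^\dagger Vv\ge g_v(\beta)$. This proves $\mathcal V\subset\mathcal V^{[0,1)}$.

For the converse, let $\mathcal C$ be the set of Hermitian matrices that dominate $Z(X)$ for some $X\in\mathcal X$. The map $X\mapsto v^\dagger Z(X)v=\|(1-A)^{1/2}Xv\|^2$ is convex and weakly lower semicontinuous. In particular, $\mathcal C$ is convex.

The set $\mathcal C$ is also closed. Suppose that $K_n\ge Z(X^{(n)})$ and $K_n\to K$. The numbers $\|X_i^{(n)}\|^2=Z(X^{(n)})_{ii}$ are bounded, so a subsequence of $X^{(n)}$ converges weakly. Its limit $X$ lies in the closed convex set $\mathcal X$, and lower semicontinuity gives $K\ge Z(X)$.

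Now suppose that $V\in\mathcal V^{[0,1)}$ but $V\notin\mathcal C$. Separation gives a Hermitian matrix $W$ with

$$
\operatorname{Tr}(WV)<\inf_{X\in\mathcal X}\operatorname{Tr}(WZ(X)). \tag{14}
$$

Here $W\ge0$, because $\mathcal C$ is stable under adding positive semidefinite matrices. Since $Z(X)\ge0$, adding a small positive multiple of the identity to $W$ preserves Eq. (14). So we may assume $W>0$.

Write $W=W_0^{1/2}(I+\mathrm i\Omega)W_0^{1/2}$, where $W_0:=\operatorname{Re}W>0$ and $\Omega$ is real antisymmetric. Choose a real orthonormal basis $e_1,\dots,e_m$ that brings $\Omega$ to its block normal form, and put $v_j:=W_0^{1/2}(e_{2j-1}+\mathrm ie_{2j})$. Then

$$
W=\sum_j\Big(\frac{1-\gamma_j}2\,v_jv_j^\dagger+\frac{1+\gamma_j}2\,\bar v_j\bar v_j^\dagger\Big),\qquad|\gamma_j|<1, \tag{15}
$$

where $\pm\gamma_j$ are the eigenvalues of $\mathrm i\Omega$. For odd $m$, the sum includes one more term, with the real vector $v_j=W_0^{1/2}e_m$ and $\gamma_j=0$.

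Let $x_j$ be the minimizer in Eq. (4) for $v_j$ and $\gamma_j$. For the extra real vector, $x_j=x_j^\dagger$ by uniqueness. The distinct vectors among the $v_j,\bar v_j$ form a basis of $\mathbb C^m$. Hence $Xv_j:=x_j$ and $X\bar v_j:=x_j^\dagger$ define a linear map $X:\mathbb C^m\to\mathcal L$. It satisfies $X\bar v=(Xv)^\dagger$ and $Xv\in\mathcal X_v$ for all $v$, so it is an element of $\mathcal X$. By Eqs. (13) and (15),

$$
\operatorname{Tr}(WZ(X))=\sum_jv_j^\dagger B^{\gamma_j}v_j\le\sum_jv_j^\dagger Vv_j=\operatorname{Tr}(WV).
$$

This contradicts Eq. (14). ∎

By Lemma 1, $V\in\mathbb S^m$ is feasible exactly when $v^\dagger Vv\ge\sup_{|\beta|<1}g_v(\beta)$ for all $v$. The next lemma describes these scalar functions.

**Lemma 2.** *Let $g=g_v$ be not identically zero. Then $g$ is positive and real analytic on $(-1,1)$, and $g(\beta)/(1+\beta)$ is nonincreasing. For each $b=\tanh t$, there is a random variable $\xi\in[-1,1]$ such that*

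$$
g(\tanh(t+s))\cosh(t+s)=g(b)\cosh t\ \,\mathbb E\,\frac1{\cosh s-\xi\sinh s}\qquad(s\in\mathbb R). \tag{16}
$$

*If $g'(b)=0$, then $\mathbb E\,\xi=b$.*

*Proof.* Write $\mathcal X_v=x_0+\mathcal N$, where $\mathcal N$ is the orthogonal complement of all the $L_a$ and $x_0\perp\mathcal N$. Since $g\not\equiv0$, we have $x_0\ne0$. Let $A'$ be the compression of $A$ to $\mathcal M:=\mathbb Cx_0\oplus\mathcal N$, and let $e:=x_0/\|x_0\|^2$. Then $\mathcal X_v=\{x\in\mathcal M:\langle e,x\rangle=1\}$. The Cauchy–Schwarz inequality and the spectral theorem give

$$
\frac1{g(\beta)}=\langle e,(1+\beta A')^{-1}e\rangle=\int\frac{d\tau(\lambda)}{1-\lambda\beta}, \tag{17}
$$

where $\tau$ is a nonzero finite positive measure on $[-1,1]$.

For real $z$ with $|z|<1$, set $\beta=2z/(1+z^2)$. The Poisson kernel of the unit disc, written in terms of $\lambda=\cos\vartheta$, is

$$
P_z(\lambda):=\frac{1-z^2}{1-2\lambda z+z^2}=\frac{\sqrt{1-\beta^2}}{1-\lambda\beta}. \tag{18}
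$$

For complex $z$, the first expression is the average of $(e^{\mathrm i\vartheta}+z)/(e^{\mathrm i\vartheta}-z)$ and $(e^{-\mathrm i\vartheta}+z)/(e^{-\mathrm i\vartheta}-z)$. Thus $H(z):=\int P_z\,d\tau$ is analytic in the disc, has positive real part, and is real for real $z$. The same is true of $1/H$.

By Herglotz's theorem, a positive harmonic function in the disc is the Poisson integral of a finite positive measure. Applied to $\operatorname{Re}(1/H)$, it gives $1/H(z)=\int P_z\,d\nu$ for real $z$, with $\nu$ a finite positive measure on $[-1,1]$. Since $H=\sqrt{1-\beta^2}/g$, we obtain

$$
g(\beta)=\int\frac{1-\beta^2}{1-\lambda\beta}\,d\nu(\lambda). \tag{19}
$$

Positivity and analyticity follow. The monotonicity claim follows because $(1-\beta)/(1-\lambda\beta)$ is nonincreasing in $\beta$.

Equation (19) can be rewritten as $g(\tanh u)\cosh u=\int(\cosh u-\lambda\sinh u)^{-1}d\nu$. With $\xi:=(\lambda-b)/(1-\lambda b)$, we have

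$$
\cosh(t+s)-\lambda\sinh(t+s)=(\cosh t-\lambda\sinh t)(\cosh s-\xi\sinh s).
$$

This gives Eq. (16) when $\lambda$ is drawn from the probability measure proportional to $d\nu/(1-\lambda b)$. Differentiating Eq. (16) at $s=0$ proves the last claim. ∎

We now prove Eq. (7). For $|b|\le1$ and $|\beta|<1$, define

$$
\phi_b(\beta):=1+\frac{(\beta-b)^2}{1-\beta^2}.
$$

We claim that for each $v$ there is a $b\in[-1,1]$ such that

$$
\sup g_v\le\phi_b(\beta)\,g_v(\beta)\qquad\text{for all }|\beta|<1. \tag{20}
$$

This is trivial if $g_v\equiv0$. Otherwise, suppose first that the supremum is attained at $b=\tanh t$, and write $\beta=\tanh(t+s)$. Then $\mathbb E\,\xi=b$, and Jensen's inequality in Eq. (16) gives

$$
\frac{g_v(b)}{g_v(\beta)}\le\frac{\cosh(t+s)\cosh(t-s)}{\cosh^2t}=1+\frac{\sinh^2s}{\cosh^2t}=\phi_b(\beta).
$$

If the supremum is not attained, it is approached along a sequence tending to an endpoint. By the symmetry $v\to\bar v$, we may take this endpoint to be $1$. The monotonicity in Lemma 2 then gives $\sup g_v\le2g_v(\beta)/(1+\beta)$, which is Eq. (20) with $b=1$.

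Next, we show that

$$
\sup_{|b|\le1}\ \inf_{\beta\in\pm S}\phi_b(\beta)=\sup_{|b|<1}\ \inf_{\beta\in\pm S}\phi_b(\beta)=\sec^2\frac{\Delta(S)}2. \tag{21}
$$

Let $|b|<1$. If $b$ is in the closure of $\pm S$, the infimum is $1$. Otherwise $b$ lies in a component $(\cos\varphi_1,\cos\varphi_2)$ of the complement of that closure in $(-1,1)$, where $0\le\varphi_2<\varphi_1\le\pi$. The function $(\beta-b)/\sqrt{1-\beta^2}$ increases with $\beta$, so

$$
\inf_{\beta\in\pm S}\frac{|\beta-b|}{\sqrt{1-\beta^2}}=\min\Big\{\frac{b-\cos\varphi_1}{\sin\varphi_1},\ \frac{\cos\varphi_2-b}{\sin\varphi_2}\Big\}.
$$

A term with zero denominator is read as $+\infty$. The supremum of this minimum over the component is

$$
\frac{\cos\varphi_2-\cos\varphi_1}{\sin\varphi_1+\sin\varphi_2}=\tan\frac{\varphi_1-\varphi_2}2.
$$

For $b=\pm1$, the same infimum equals $\tan(\frac12\arccos\sup S)$, which is at most $\tan(\Delta(S)/2)$. This proves Eq. (21).

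If $V\in\mathcal V^S$, then $g_v(\beta)\le v^\dagger Vv$ for all $\beta\in\pm S$. Equations (20) and (21) give $\sup g_v\le\sec^2(\Delta(S)/2)\,v^\dagger Vv$ for every $v$. Together with Lemma 1, this proves Eq. (7), and Eq. (8) follows.

It remains to prove sharpness. For a measure $\tau$ on $[-1,1]$, write

$$
\Phi_\tau(\beta):=\int\frac{d\tau(\lambda)}{1-\lambda\beta}.
$$

To a finite sum $\tau=\sum_nw_n\delta_{\lambda_n}$, with $w_n>0$ and $w:=\sum_nw_n$, we associate the two-parameter model

$$
\rho=\bigoplus_n\frac{w_n}{2w}(I-\lambda_n\sigma_z),\qquad
\partial_1\rho=\bigoplus_n\frac{w_n}{2\sqrt w}\sigma_x,\qquad
\partial_2\rho=\bigoplus_n\frac{w_n}{2\sqrt w}\sigma_y. \tag{22}
$$

These derivatives come from a smooth family of states, obtained by translating the mixed Bloch vectors and rotating the pure ones.

Let $v=(1,\mathrm i)^\top/\sqrt2$. Then $\sum_jv_j\partial_j\rho=\bigoplus_n w_n|0\rangle\langle1|/\sqrt{2w}$, and $\bar v$ gives the adjoint operator. It follows that $\mathcal F^\beta$ has eigenvectors $v$ and $\bar v$, with eigenvalues $\Phi_\tau(\beta)$ and $\Phi_\tau(-\beta)$. In particular, $\mathcal F^0=wI_2>0$. If all $|\lambda_n|<1$, the state is faithful, and Eq. (6) shows that $\mathcal F^f$ has the same eigenvectors, with eigenvalues

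$$
\int\chi_f(\pm\lambda)\,d\tau(\lambda),\qquad
\chi_f(\lambda):=\Big[(1+\lambda)\,f\Big(\frac{1-\lambda}{1+\lambda}\Big)\Big]^{-1}. \tag{23}
$$

Every $V\in\mathbb S^2$ satisfies $v^\dagger Vv=\bar v^\dagger V\bar v=\frac12\operatorname{Tr}V$. A multiple of the identity is therefore optimal for the weight $I_2$, and

$$
C^S(I_2)=\frac2{\inf_{\pm S}\Phi_\tau},\qquad C^{\mathrm H}(I_2)=\frac2{\inf_{(-1,1)}\Phi_\tau}. \tag{24}
$$

For $|b|<1$, take $\tau=\frac12(1-b)^2\delta_1+\frac12(1+b)^2\delta_{-1}$. This is a model on $\mathbb C^4$ with $\Phi_\tau=\phi_b$, whose minimum is $1$. Hence $C^{\mathrm H}(I_2)/C^S(I_2)=\inf_{\pm S}\phi_b$. By Eq. (21), no smaller factor is valid for all $b$. ∎

***Proof of Corollary 1.***— The set in part (a) gives the angles $j\pi/(2k+1)$ for $1\le j\le2k$. So $\Delta=\pi/(2k+1)$, which gives the stated factor. The case $k=1$, together with the qutrit example, proves part (b).

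For the optimality in part (a), we use an observation from Ref. [7]. A positive operator monotone function is concave. So $f\le f_\gamma$, where $\gamma:=2f'(1)-1\in[-1,1]$, and hence $\mathcal F^f\ge\mathcal F^{f_\gamma}$. Replacing $f$ by $f_\gamma$ can only strengthen its constraint. It therefore suffices to consider sets $S\subset[0,1]$ with at most $k$ points.

In the last model above, move the two atoms from $\pm1$ to $\pm\varrho$, where $|b|<\varrho<1$. The state becomes faithful, and $\Phi_\tau(\beta)=\phi_b(\varrho\beta)$. Equation (24) now also holds when $1\in S$, and it gives the ratio $\min_{\beta\in\pm S}\phi_b(\varrho\beta)$.

As $\varrho\to1$, we have $\phi_b(\pm\varrho)\to\infty$, so the points $\pm1$ drop out of this minimum. If no other points remain, the ratio is unbounded. Otherwise the remaining points give at most $2k$ angles, and these leave a gap of length at least $\pi/(2k+1)$. Equation (21) completes the proof. ∎

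---

# Supplemental Material

Here we prove Theorem 2. Both directions use the function

$$
\ell(s):=-\ln\Big|\tanh\frac s2\Big|=2\sum_{n\ge1,\ n\text{ odd}}\frac{e^{-n|s|}}n .
$$

It is even and positive. On $(0,\infty)$ it is convex and decreasing, with $\ell'(s)=-1/\sinh s$. Termwise integration gives

$$
\int_{\mathbb R}\ell(s)\,ds=\frac{\pi^2}2,\qquad\int_{\mathbb R}|s|\,\ell(s)\,ds=\frac72\zeta(3). \tag{S.1}
$$

***The sampling points.***— Put $\alpha:=\pi/\sqrt2$ and $t_j:=\alpha(\sqrt k-\sqrt j)$, so that $\beta_j=\tanh t_j$. Let $T:=t_1$ and $\mathcal T:=\{\pm t_j:1\le j\le k\}$. Note that $t_k=0$. Square-root spacing of this kind goes back to Ganelius [14]. We prove the estimate that we need directly.

**Lemma 3.** *For $k\ge2$ and $|t|\le T$,*

$$
\prod_{u\in\mathcal T}\Big|\tanh\frac{t-u}2\Big|\le15\,e^{-2(T-|t|)}. \tag{S.2}
$$

*Proof.* We may assume $t\notin\mathcal T$. Let $u<u'$ be consecutive points of $\mathcal T$, and put $d:=u'-u$. If $t\notin(u,u')$, convexity gives

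$$
\frac{\ell(t-u)+\ell(t-u')}2\ge\frac1d\int_u^{u'}\ell(t-y)\,dy .
$$

If $t\in(u,u')$, the left side is at least $\ell(d/2)$, again by convexity. The right side is at most

$$
\frac2d\int_0^{d/2}\ell(s)\,ds=\ell(d/2)+\frac2d\int_0^{d/2}\frac{s\,ds}{\sinh s}\le\ell(d/2)+1 .
$$

Let $n(y):=1/d$ on each gap of length $d$, and $n(y):=0$ for $|y|>T$. Summing over the gaps gives

$$
\sum_{u\in\mathcal T}\ell(t-u)\ge\int_{\mathbb R}\ell(t-y)\,n(y)\,dy-1 .
$$

For $t_{j+1}<|y|<t_j$, we have $n(y)=(\sqrt j+\sqrt{j+1})/\alpha$ and $T-|y|\le\alpha(\sqrt{j+1}-1)$. Since $2/\alpha^2=4/\pi^2$, it follows that for almost every real $y$,

$$
n(y)\ge\frac4{\pi^2}(T-|y|)\ge\frac4{\pi^2}\big(T-|t|-|t-y|\big).
$$

By Eq. (S.1), the sum is at least $2(T-|t|)-14\zeta(3)/\pi^2-1$. Finally, $1+14\zeta(3)/\pi^2<2.706<\ln15$. ∎

***Proof of Theorem 2(i).***— Let $b=\tanh t$ with $0\le t\le T$. If $t\in\mathcal T$, set $\tilde B^b:=B^b$.

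Otherwise, put $s_u:=u-t$ and $z_u:=\tanh(s_u/2)$ for $u\in\mathcal T$. Let $u_*$ be the first point of $\mathcal T$ to the right of $t$, and let $s_*:=u_*-t$. Then $0<s_*\le\alpha(\sqrt2-1)<0.921$. Define

$$
h(w):=\prod_{u\ne u_*}\operatorname{sgn}(z_u)\,\frac{z_u-w}{1-z_uw},\qquad
R\Big(\frac{w+w^{-1}}2\Big):=\frac{h(w)+h(w)^{-1}}2 .
$$

Since $h(1/w)=1/h(w)$, this defines a real rational function $R$, a classical Chebyshev–Markov function. Its poles are simple and lie at $(z_u+z_u^{-1})/2=\coth s_u$ for $u\ne u_*$. Because $|h|=1$ on the unit circle, $|R|\le1$ on $[-1,1]$. Moreover, $h(0)=\prod_{u\ne u_*}|z_u|$, and

$$
\frac2{1+R(\infty)}=\frac{4h(0)}{(1+h(0))^2}\le4h(0).
$$

Now set

$$
r(\xi):=\frac{1-\xi}{\coth s_*-\xi}\cdot\frac{1+R(\xi)}{1+R(\infty)} . \tag{S.3}
$$

We have $(\coth s_*-1)^{-1}=\frac12(1+e^{s_*})^2z_{u_*}$ and $2(1+e^{s_*})^2<25$. With Lemma 3, this gives, for $\xi\in[-1,1]$,

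$$
0\le r(\xi)\le25\,(1-\xi)\prod_{u\in\mathcal T}|z_u|\le375\,e^{-2(T-t)}(1-\xi). \tag{S.4}
$$

The function $1-r$ vanishes at infinity. Its only possible poles are simple poles at the distinct points $\coth s_u$, $u\in\mathcal T$. It therefore has a partial fraction expansion with real coefficients $\kappa_u$ that depend only on $k$ and $b$. We use them to define $\tilde B^b$:

$$
1-r(\xi)=\sum_{u\in\mathcal T}\frac{\kappa_u}{\cosh s_u-\xi\sinh s_u},\qquad
\tilde B^b:=\sum_{u\in\mathcal T}\kappa_u\,\frac{\cosh u}{\cosh t}\,B^{\tanh u}. \tag{S.5}
$$

Each $B^{\tanh u}$ is one of the $B^{\beta_j}$ or its transpose. If $g_v\equiv0$, then $v^\dagger\tilde B^bv=0$. Otherwise Eq. (16) gives

$$
v^\dagger\tilde B^bv=g_v(b)\,\big[1-\mathbb E\,r(\xi)\big]. \tag{S.6}
$$

Since $r\ge0$, we obtain $\tilde B^b\le B^b$. Hence $\mathcal V\subset\tilde{\mathcal V}$.

For the other inclusion, put $\eta:=750\,e^{-2T}$. Take $V\in\tilde{\mathcal V}$, and note that $V\ge B^0\ge0$. Fix $v$ with $g_v\not\equiv0$, and let $b=\tanh t$ maximize $g_v$ on $[-\beta_1,\beta_1]$. Replacing $v$ by $\bar v$ if necessary, we may assume $t\ge0$.

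If $t\in\mathcal T$, then $v^\dagger Vv\ge g_v(b)$. Otherwise $b$ is an interior maximizer, and Lemma 2 gives $\mathbb E(1-\xi)=1-b\le2e^{-2t}$. By Eqs. (S.4) and (S.6), in both cases

$$
v^\dagger Vv\ge(1-\eta)\,g_v(b).
$$

The monotonicity in Lemma 2, applied to $v$ and $\bar v$, controls the range $|\beta|>\beta_1$:

$$
\sup g_v\le\frac2{1+\beta_1}\,g_v(b)=(1+e^{-2T})\,g_v(b).
$$

If $\eta\le1/2$, these two inequalities give $\sup g_v\le(1+3\eta)\,v^\dagger Vv$. Then $(1+3\eta)V\in\mathcal V$ by Lemma 1. If $\eta>1/2$, the same conclusion follows from Theorem 1 with $S=\{0\}$, because $1+3\eta>2$. Finally, $3\eta=2250\,e^{\pi\sqrt2}\varepsilon_k<c_1\varepsilon_k$. ∎

***Proof of Theorem 2(ii) and (iii).***— Call the $k$ given operator monotone functions *sampled*. In part (ii), they are the functions $f_\beta$ for the given values of $\beta$. We construct two measures with the same integrals (23) for every sampled $f$, but with different minima of $\Phi_\tau$.

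*Step 1: a point where a Blaschke product is not too small.* Let $h$ be a Blaschke product of degree at most $2k$ with real coefficients, and put $T_0:=\pi\sqrt{k/2}$. We use Newman's averaging argument [13].

Under $z=\tanh(t/2)$, the variable $e^t=(1+z)/(1-z)$ maps the disc onto the right half-plane. A factor of $h$ whose zero is mapped to $e^{u+\mathrm i\varphi}$, with $|\varphi|<\pi/2$, has squared modulus

$$
\frac{\cosh(t-u)-\cos\varphi}{\cosh(t-u)+\cos\varphi}\ge\tanh^2\frac{t-u}2\qquad(t\in\mathbb R).
$$

By Eq. (S.1), the average of $2|t|-\ln|h(\tanh(t/2))|$ over $[-T_0,T_0]$ is at most $T_0+k\pi^2/(2T_0)=\pi\sqrt{2k}$. Also, $1-\tanh^2(t/2)\ge e^{-|t|}$. Hence there is a $t_*\in[-T_0,T_0]$ such that $z_*:=\tanh(t_*/2)$ satisfies

$$
(1-z_*^2)^2\,|h(z_*)|\ge\varepsilon_k. \tag{S.7}
$$

Put $b:=\tanh t_*=2z_*/(1+z_*^2)$. Changing the sign of $h$ if necessary, assume $h(z_*)<0$.

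*Step 2: two models.* Let $Q$ be a real rational function with no poles in the closed disc and with $Q(z_*)=1$. Put $Y(z):=(1-z^2)^3Q(z)h(z)$. Using $\lambda=\cos\vartheta$ with $0<\vartheta<\pi$, define a signed measure $\omega$ and a positive measure $\tau_0$ on $(-1,1)$ by

$$
d\omega:=\frac1\pi\operatorname{Re}Y(e^{\mathrm i\vartheta})\,d\vartheta,\qquad
d\tau_0:=\frac8\pi\sin^3\vartheta\,|Q(e^{\mathrm i\vartheta})|\,d\vartheta .
$$

Then $|\omega|\le\tau_0$. Poisson's formula and Eq. (18) give

$$
\Phi_\omega\Big(\frac{2z}{1+z^2}\Big)=(1+z^2)(1-z^2)^2\,Q(z)\,h(z)\qquad(-1<z<1). \tag{S.8}
$$

In particular, $\Phi_\omega(b)\le-\varepsilon_k$ by Eq. (S.7).

Every sampled $f$ satisfies $f(x)\ge\min\{1,x\}$, by monotonicity and concavity. Hence

$$
0<\chi_f(\pm\lambda)\le\frac1{1-|\lambda|}\le\frac2{\sin^2\vartheta}. \tag{S.9}
$$

These functions are therefore $\tau_0$-integrable. In Steps 3 and 4 we will choose $h$ and $Q$ so that

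$$
\int\chi_f(\pm\lambda)\,d\omega(\lambda)=0\qquad\text{for every sampled }f. \tag{S.10}
$$

This condition is unaffected by the sign of $h$. Assume it for now.

Let $J:=\int(1-\lambda b)^{-2}d\tau_0$. Then $\Phi_{\tau_0}(b)\le2J$ and $|\Phi_{\tau_0}'(b)|\le J$. Add to $\tau_0$ an atom of nonnegative mass at $\lambda=\frac12$ or $\lambda=-\frac12$, chosen so that the resulting measure $\tau_1$ has $\Phi'_{\tau_1}(b)=0$. The contribution of this atom to $\Phi(b)$ is $(1-\lambda b)/|\lambda|\le3$ times the absolute value of its contribution to $\Phi'(b)$. Thus

$$
M:=\Phi_{\tau_1}(b)\le5J.
$$

The measure $\tau_2:=\tau_1+\omega$ is positive and satisfies $\Phi_{\tau_2}(b)\le M-\varepsilon_k$. By Eq. (S.10), it has the same sampled integrals (23) as $\tau_1$. In particular, it is nonzero.

We now use Richter's theorem [17]. It states that, given a finite positive measure on a space and finitely many integrable real functions, there is a finitely supported positive measure on that space with the same integrals. Apply it to each of $\tau_1$ and $\tau_2$ on $(-1,1)$, with the functions $(1-\lambda b)^{-1}$, $\lambda(1-\lambda b)^{-2}$ and the sampled $\chi_f(\pm\lambda)$.

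Equation (22) then gives two faithful, locally identifiable, finite-dimensional models with identical sampled QFI matrices. For the first model, the convex function $\Phi$ is stationary at $b$ with value $M$. So $C^{\mathrm H}(I_2)=2/M$ by Eq. (24). For the second model, $C^{\mathrm H}(I_2)\ge2/(M-\varepsilon_k)$. The ratio of the two bounds is at least

$$
\frac M{M-\varepsilon_k}\ge1+\frac{\varepsilon_k}{5J}. \tag{S.11}
$$

*Step 3: part (ii).* Write the given values of $\beta$ as $2z_j/(1+z_j^2)$ with $0\le z_j<1$. Take

$$
h(z):=\prod_{j=1}^k\frac{z^2-z_j^2}{1-z_j^2z^2},\qquad
Q(z):=\frac{(1-z^2)(1-z_*^2)}{(1-z_*z)^2},
$$

where $z_*$ is obtained from $h$ by Step 1. Since $\chi_{f_\beta}(\lambda)=1/(1-\lambda\beta)$ and $h(\pm z_j)=0$, Eq. (S.8) gives Eq. (S.10).

On the circle, $|Q(e^{\mathrm i\vartheta})|=2\sin\vartheta\,P_{z_*}(\cos\vartheta)$. Using $\sin^2\vartheta\le2(1-b\cos\vartheta)$, we obtain

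$$
J=\frac{16}\pi\int_0^\pi\frac{\sin^4\vartheta}{(1-b\cos\vartheta)^2}\,P_{z_*}(\cos\vartheta)\,d\vartheta\le64 .
$$

Equation (S.11) now proves (ii).

*Step 4: part (iii).* Take $Q=1$. To find $h$, we use the Borsuk–Ulam theorem, following the method of Fisher and Micchelli [15].

For unit vectors $y\in\mathbb R^{n+1}$, define $h_y$ by Schur's recursion. For $n=0$, let $h_{\pm1}:=\pm1$. For $n\ge1$, write $y=(\gamma,\sqrt{1-\gamma^2}\,y')$ with $y'$ a unit vector in $\mathbb R^n$, and let

$$
h_y(z):=\frac{\gamma+z\,h_{y'}(z)}{1+\gamma z\,h_{y'}(z)} .
$$

When $|\gamma|=1$, this is the constant $\gamma$ for every $y'$. By induction, $h_y$ is a Blaschke product of degree at most $n$ with real coefficients, and $h_{-y}=-h_y$.

The map $y\mapsto h_y$ is continuous for locally uniform convergence in the disc. Where $|\gamma|<1$, this follows by induction. Where $|\gamma|=1$, it follows from $|h_y(z)-\gamma|\le(1-\gamma^2)/(1-|z|)$. Thus every Fourier coefficient of $h_y$ on the circle is continuous in $y$. Since $|h_y|=1$ there and trigonometric polynomials are dense in $L^1$, the integral of $h_y$ against any fixed $L^1$ function is also continuous in $y$.

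Take $n=2k$ and $h=h_y$. By Eq. (S.9), the $2k$ integrals in Eq. (S.10) are real parts of integrals of this kind. They define a continuous odd map from the unit sphere of $\mathbb R^{2k+1}$ to $\mathbb R^{2k}$. By the Borsuk–Ulam theorem, such a map has a zero. This gives an $h$ that satisfies Eq. (S.10).

Here $d\tau_0=\frac8\pi(1-\lambda^2)\,d\lambda$, and $1-\lambda^2\le2(1-\lambda b)$. Reading $t_*\coth t_*$ as $1$ when $t_*=0$, we get

$$
J\le\frac{16}\pi\int_{-1}^1\frac{d\lambda}{1-\lambda b}=\frac{32}\pi\,t_*\coth t_*\le\frac{32}\pi(1+T_0)\le33\sqrt k .
$$

Equation (S.11) now proves (iii). ∎
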